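# A LINEARLY CONVERGENT LADDER METHOD FOR LINEAR SEMI-INFINITE PROGRAMS WITH BOUNDED SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ladder method of Liu and Ding is a dual simplex method for linear semi-infinite programming. It stores \(n\) constraints, where \(n\) is the number of variables, and exchanges one of them per iteration. We show that a new choice of its centerline makes the method linearly convergent, at a rate depending on \(n\) alone, on every problem with a compact index set, continuous data and a non-empty bounded solution set. Weighted averages of the ladder points, whose values never exceed the optimal value, reach constraint violation \(\varepsilon\) within \((n+1)^{O(n^2)}\log(2H/\varepsilon)\) exchanges, where \(H\) depends on the data and the initial ladder. No Haar, nondegeneracy or curvature condition is needed. We also analyze the classical choice of a nearly most violated constraint, with the lexicographic ratio test. If there is a Slater point, the number of exchanges is then polylogarithmic in \(1/\varepsilon\) for almost every objective with finite optimal value. An example in three variables shows that this classical rule need not converge linearly.

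## 1. Introduction

Among the methods for linear semi-infinite programming (LSIP), those of simplex type have particularly small subproblems. They retain exactly \(n\) constraints, replace one at each iteration, and produce non-decreasing lower bounds on the optimal value. The one-point Remez algorithm is of this type. So is the ladder method, introduced for linear programming by Liu [13] and extended to LSIP by Liu and Ding [14]. It selects the entering constraint by climbing along a centerline of the current ladder.

Liu and Ding observed fast convergence. Their convergence theorem, however, assumes that the constraint violation tends to zero, and it gives no rate. The difficulty is that discarded constraints are forgotten, while the retained ones typically become nearly dependent near the solution. A recent account of this degeneration in practice is given in [18].

Convergence of exchange algorithms without the Haar condition was established by Carasso and Laurent ([4, 5, 12]). The linear rates known to us need additional structure, such as the Haar condition ([6]) or nondegeneracy along the iteration ([17]). Rates for cutting plane methods that drop inactive constraints are available for strongly convex objectives ([15, 19]). The linear rate in [10] uses regularity of the solution and a growing set of constraints. Outside the simplex scheme there are methods with universal linear rates, much better than ours in their dependence on \(n\), but they retain more constraints ([20]) or replace them by aggregates ([22]).

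In this paper, we show that a universal linear rate is attainable within the simplex scheme itself (Theorem 3.2). To our knowledge, no such pivot rule was known. The centerline is drawn through a moving center, which is a weighted average of earlier ladder points. We then show that the original rule, with bounded weights and a Slater point, converges faster than any power for almost every objective with finite optimal value (Theorem 4.3). That rule can fail to converge linearly even on a paraboloid (Example 2).

As in [14], \(x\) and \(c\) are column vectors in \(\mathbb R^n\) and \(a(t)=[a_1(t),\dots,a_n(t)]\) is a row vector. The Euclidean norm is denoted by \(|\cdot|\).

**Problem P.**
\[
\min\ c^Tx\qquad\text{s.t.}\quad s_t(x):=b(t)-a(t)x\ge0\quad\text{for } t\in T.
\]

We write \(v^*\) for the optimal value and \(\nu(x)=\max\{0,\max_t(-s_t(x))\}\) for the constraint violation at \(x\).

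**Assumption 1.** \(T\) is a non-empty compact metric space, and \(a\) and \(b\) are continuous.

**Assumption 2.** If \(c^Td\le0\) and \(a(t)d\le0\) for all \(t\in T\), then \(d=0\).

**Assumption 3.** There is a Slater point \(\bar x\), that is, \(\zeta:=\min_t s_t(\bar x)>0\).

For a feasible problem, Assumption 2 says exactly that the solution set is non-empty and bounded. By compactness, Assumptions 1 and 2 give a number \(\rho>0\) with \(\max\{c^Td,\max_t a(t)d\}\ge\rho|d|\) for all \(d\). Hence
\[
\rho|x|\le\max\{c^Tx,\ \max_t b(t)+\nu(x)\}\qquad\text{for all }x. \tag{1}
\]

The paper is organized as follows. Section 2 bounds the length of a sequence of balanced exchanges, independently of the data. Section 3 presents the algorithm and proves its linear convergence. Section 4 treats the original rule. Two examples are given in Section 5, and a summary in Section 6.

## 2. A finiteness result

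We use the terminology of [13, 14]. A set \(I\) of \(n\) indices *generates a ladder* if the vectors \(a(t)\), \(t\in I\), are linearly independent and \(-c=\sum_{t\in I}\lambda_ta(t)^T\) with multipliers \(\lambda_t\ge0\). The ladder is the region defined by these \(n\) constraints. Its *ladder point* \(x_I\) is the point where all of them are tight. For every \(x\),
\[
c^Tx-c^Tx_I=\sum_{t\in I}\lambda_ts_t(x), \tag{2}
\]
so \(c^Tx_I\le v^*\). As in [14], the initial generator \(I_0\) may include artificial inequalities, provided that they hold on the feasible region. Entering constraints always belong to \(T\).

Let \(x^k\) be the ladder point of \(I_k\), and let \(t_k\in T\) be a *pick*, that is, an index with \(s_{t_k}(x^k)<0\). Write \(a(t_k)=\sum_{t\in I_k}y_ta(t)\). Then
\[
s_{t_k}(x)=s_{t_k}(x^k)+\sum_{t\in I_k}y_ts_t(x),
\]
so problem P is infeasible if no \(y_t\) is positive.

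Otherwise the leaving index is chosen, throughout this paper, by the lexicographic ratio test ([7]). Let \(I_0=\{t_1^0,\dots,t_n^0\}\) and
\[
c_\xi=c-\sum_{i=1}^n\xi^ia(t^0_i)^T .
\]
The multipliers \(\lambda_t(\xi)\) of \(I_k\) for \(c_\xi\) are linearly independent polynomials in \(\xi\). Among the indices with \(y_t>0\), exactly one therefore minimizes \(\lambda_t(\xi)/y_t\) for all small \(\xi>0\). Replacing it by \(t_k\) gives \(I_{k+1}\). By induction, the multipliers of each \(I_k\) are strictly positive for small \(\xi>0\). Letting \(\xi\to0\) shows that each \(I_k\) generates a ladder. By (2), \(c^Tx^k\) is non-decreasing.

A *run* is a finite stretch of consecutive exchanges, and its *length* is their number. For a given run, we fix \(\xi>0\) so small that all its multipliers are positive, and we put \(v_k=c_\xi^Tx^k\). Identity (2) for \(c_\xi\) shows that \(v_k\) is strictly increasing. All time intervals below lie within the run.

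**Definition 2.1.** An index *persists* on \([k,m]\) if it belongs to each of \(I_k,\dots,I_m\). Let \(F\) be a set of \(n-r\) indices, \(1\le r\le n\), that persist on \([k_0,k_1]\). An *\(F\)-round* is an interval \([k,m]\subset[k_0,k_1]\) on which no index outside \(F\) persists. Rounds are *non-overlapping* if any two share at most an endpoint.

In an \(F\)-round \([k,m]\), each of the \(r\) indices of \(I_m\setminus F\) was picked during the round. Let
\[
k\le j_1<\dots<j_r<m
\]
be the last times before \(m\) at which they were picked. We call these the *entry times* of the round. Put \(q_i=t_{j_i}\), and let \(\lambda_i>0\) be the multiplier of \(q_i\) in \(I_m\) for \(c_\xi\). The constraints in \(F\) are tight throughout \([k_0,k_1]\), so (2) gives
\[
v_m-v_j=-\sum_{i=1}^r\lambda_is_{q_i}(x^j)\qquad\text{for all }j\in[k_0,k_1]. \tag{3}
\]
Since \(q_i\) stays in the generator from time \(j_i+1\) to time \(m\),
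\[
s_{q_i}(x^{j_p})=0\quad\text{for }i<p,\qquad s_{q_p}(x^{j_p})<0. \tag{4}
\]

We claim no novelty for the triangular structure (4), which is in the spirit of the convergence proofs in [4, 5]. Our purpose is to turn it into a count. We shall use the following fact about non-negative numbers, which follows by downward induction on \(p\):
\[
\mu_p\le D+M\sum_{i>p}\mu_i\ \ (1\le p\le r)\quad\Longrightarrow\quad M\sum_{i=1}^r\mu_i\le\big((1+M)^r-1\big)D. \tag{5}
\]

**Lemma 2.2.** *Suppose that, for \(r=1,\dots,n\), every interval on which a set \(F\) of \(n-r\) indices persists contains at most \(R_r\) non-overlapping \(F\)-rounds. Then the length \(N\) of the run satisfies \(N+1\le\prod_{r=1}^n(R_r+1)\).*

**Proof.** Let \(\ell_r\) be the largest length of an interval on which at least \(n-r\) indices persist. Then \(\ell_0=0\) and \(\ell_n=N\).

For \(r\ge1\), take such an interval and a set \(F\) of \(n-r\) persisting indices. Starting from its left end, cut off shortest possible \(F\)-rounds for as long as this can be done. If \([k,m]\) is one of them, some index outside \(F\) persists on \([k,m-1]\), so \(m-k\le\ell_{r-1}+1\). The remaining piece has length at most \(\ell_{r-1}\). Thus \(\ell_r+1\le(R_r+1)(\ell_{r-1}+1)\). ∎

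**Lemma 2.3.** *Let \(\Theta>0\). Consider finitely many compact real intervals of positive length with disjoint interiors. Suppose that any two of them satisfy*
\[
\operatorname{dist}(J,J')\,\operatorname{diam}(J\cup J')\le\Theta^2|J||J'|.
\]
*Then there are at most \(4\Theta+3\) intervals.*

**Proof.** Rescale so that a shortest interval \(J\) has length 1, and consider the intervals on one side of \(J\). If the endpoints of such an interval are at distances \(d<d'\) from \(J\), then \(dd'\le\Theta^2(d'-d)\).

At most \(\Theta+1\) of these intervals have \(d<\Theta\), because all have length at least 1. Each of the others satisfies \(1/d-1/d'\ge\Theta^{-2}\), and these differences sum to at most \(1/\Theta\). Hence each side contains at most \(2\Theta+1\) intervals. ∎

Let \(\omega\) be a positive function on \(T\) and let \(M\ge1\). We call exchange \(j\) *\((\omega,M)\)-balanced* if
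\[
\frac{|s_t(x^j)|}{\omega(t)}\le M\gamma_j\quad\text{for all }t\in T,\qquad\text{where }\gamma_j=\frac{-s_{t_j}(x^j)}{\omega(t_j)}>0.
\]
In words, no weighted slack is much larger in magnitude than the weighted violation of the pick.

**Lemma 2.4.** *Fix \(\omega\) and \(M\), and let a set \(F\) of \(n-r\) indices persist on an interval. Any family of non-overlapping \(F\)-rounds in this interval, all of whose entry times are \((\omega,M)\)-balanced, has at most \(4(1+M)^r-1\) members.*

**Proof.** Consider one of the rounds, and put \(\mu_i=\lambda_i\omega(q_i)\). By (3) and (4),
\[
\mu_p\le\frac{v_m-v_{j_p}}{\gamma_{j_p}}+M\sum_{i>p}\mu_i .
\]
Let \(j\) be an entry time that maximizes \((v_m-v_j)/\gamma_j\), and put \(\Theta=(1+M)^r-1\). For every balanced time \(j'\) in the interval, (3) and (5) give
\[
|v_m-v_{j'}|\le\gamma_{j'}M\sum_i\mu_i\le\Theta\,\frac{\gamma_{j'}}{\gamma_j}\,(v_m-v_j). \tag{6}
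\]

Associate the interval \([v_j,v_m]\) with the round. Take two rounds, with associated times \(j<m\le j'<m'\). Multiply (6) by the inequality in which their roles are interchanged. The numbers \(\gamma_j\) and \(\gamma_{j'}\) cancel, leaving
\[
(v_{j'}-v_m)(v_{m'}-v_j)\le\Theta^2(v_m-v_j)(v_{m'}-v_{j'}).
\]
Lemma 2.3 bounds the number of rounds by \(4\Theta+3=4(1+M)^r-1\). ∎

**Theorem 2.5.** *If all exchanges of a run are \((\omega,M)\)-balanced for the same \(\omega\) and \(M\), then its length is less than \(4^n(1+M)^{n(n+1)/2}\).*

**Proof.** By Lemma 2.4, we may take \(R_r=4(1+M)^r-1\) in Lemma 2.2. ∎

The bound does not involve \(\omega\), the sizes of the multipliers, or the conditioning of the ladders. This allows us to change \(\omega\) during the computation.

## 3. Algorithm

By Theorem 2.5, an unbalanced exchange must occur after a bounded number of iterations. The algorithm uses each such exchange to improve the weight \(\omega\).

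**3.1. The centerline.** Besides the ladder, we maintain a *center* \(z^k\) and a *margin* \(\eta_k>0\) such that \(\eta_k+s_t(z^k)>0\) for all \(t\). Thus \((z^k,\eta_k)\) is an interior point of the lifted region
\[
\{(x,\eta)\mid \eta+s_t(x)\ge0\text{ for all }t\in T\}.
\]
We climb from \((x^k,0)\) along the line to \((z^k,\eta_k)\) and pick the last constraint to become satisfied. Its index minimizes
\[
g_k(t)=\frac{s_t(x^k)}{\eta_k+s_t(z^k)} .
\]

**A Recentered Climbing Ladder Algorithm**

**Step 0. Initializing**

0.1 Choose \(\varepsilon\ge0\) and an initial ladder with generator \(I_0\) and ladder point \(x^0\). If \(\nu(x^0)=0\), then \(x^0\) is optimal; stop.

0.2 Set \(z^0=x^0\), \(\eta_0=2\nu(x^0)\) and \(k=0\).

**Step 1. Checking optimality**

1.1 If \(\eta_k\le\varepsilon\), output \(z^k\) and stop.

1.2 Compute \(V_k=\min_Tg_k\), a minimizer \(t_k\), and \(W_k=\max_Tg_k\).

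1.3 If \(V_k\ge0\), then \(x^k\) is optimal; stop.

**Step 2. Updating**

2.1 If \(W_k>5(n+2)|V_k|\), set \(\beta_k=1/((n+2)|V_k|)\). Otherwise set \(\beta_k=0\). Put
\[
z^{k+1}=\frac{z^k+\beta_kx^k}{1+\beta_k},\qquad \eta_{k+1}=\frac{\eta_k}{1+\beta_k}.
\]

2.2 Apply the ratio test with the pick \(t_k\). If no index can leave, the problem is infeasible; stop. Otherwise obtain \(I_{k+1}\) and \(x^{k+1}\).

2.3 Increase \(k\) by one and return to Step 1.

We make three comments on the algorithm.

(a) An iteration consists of one exchange and the computation of the minimum and maximum of one function on \(T\). We assume these computations to be exact. No feasible point and no constants of the problem need to be known.

(b) Selecting cuts on a segment between an inner and an outer point goes back to Veinott [21]. Moving inner points are used in the in-out method [3] and in projective cutting planes [16]. Our additions are the test in Step 2.1 and the analysis with only \(n\) retained constraints.

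(c) The progress of the center is measured by the volume of a polar set, as in projective renormalization ([2]). The estimate below is of the kind used in Karmarkar's potential argument ([11]).

**3.2. Convergence.** Let \(E\) be the space of functions on \(T\) spanned by \(a_1,\dots,a_n\), \(b\) and the constant 1. Its dimension \(d\) is at most \(n+2\). The evaluation functionals \(e_t\), \(t\in T\), span the dual space \(E^*\). Let \(\mathcal K\) be the convex cone that they generate. For a strictly positive \(\omega\in E\), the set
\[
\mathcal K(\omega)=\{y\in\mathcal K\mid y(\omega)\le1\}
\]
is convex and bounded and has non-empty interior. Let \(\Phi(\omega)\) be its volume for a fixed Lebesgue measure on \(E^*\).

**Lemma 3.1.** *Let \(\omega,\omega'\in E\) be strictly positive. Suppose that \(\omega'\ge\gamma\omega\) with \(\gamma>0\), and that \(\omega'(t^*)=\Gamma\omega(t^*)\) for some \(t^*\in T\). Then*
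\[
\gamma^{d-1}\Gamma\,\Phi(\omega')\le\Phi(\omega).
\]

**Proof.** Define a linear map of \(E^*\) by
\[
Ay=\gamma y+\frac{y(\omega'-\gamma\omega)}{\omega(t^*)}\,e_{t^*}.
\]
It maps \(\mathcal K\) into itself, and \((Ay)(\omega)=y(\omega')\). Hence it maps \(\mathcal K(\omega')\) into \(\mathcal K(\omega)\). As a rank-one modification of \(\gamma\) times the identity, it has determinant \(\gamma^{d-1}(\gamma+(\Gamma-\gamma))=\gamma^{d-1}\Gamma\). ∎

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, run the algorithm with \(\varepsilon=0\), and put*
\[
N_n=4^n(5n+11)^{n(n+1)/2}.
\]

*(a) If problem P is feasible, then*
\[
H=\max\{\eta_0+s_t(x)\mid t\in T,\ c^Tx\le v^*,\ \nu(x)\le\eta_0\}
\]
*is finite, and at every iteration \(k\) that is reached,*
\[
c^Tz^k\le c^Tx^k\le v^*,\qquad \nu(z^k)\le\eta_k\le2H\cdot2^{-\lfloor k/N_n\rfloor/(n+2)}. \tag{7}
\]
*If the algorithm does not stop, then \(c^Tx^k\to v^*\) and the distance from \(z^k\) to the solution set tends to zero.*

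*(b) If Assumption 3 also holds, then*
\[
0\le v^*-c^Tx^k\le v^*-c^Tz^k\le\frac{c^T\bar x-v^*}{\zeta}\,\eta_k .
\]

*(c) If the optimal solution is unique and the algorithm does not stop, a subsequence of the ladder points converges to it.*

*(d) If problem P is infeasible, then either the algorithm stops in Step 2.2 or \(c^Tx^k\to\infty\).*

**Proof.** (a) The center \(z^k\) is a convex combination of \(x^0,\dots,x^k\), which gives the first part of (7). Define
\[
\omega_k(t)=1+s_t(z^k)/\eta_k .
\]
Then \(\omega_k\in E\) and \(\omega_0\ge1/2\). Step 2.1 gives
\[
\omega_{k+1}=(1+\beta_kg_k)\,\omega_k,\qquad 1+\beta_kg_k\ge\frac{n+1}{n+2}. \tag{8}
\]
By induction, every \(\omega_k\) is strictly positive. Thus the algorithm is well defined and \(\nu(z^k)\le\eta_k\).

If \(\beta_k=0\), then \(\omega_{k+1}=\omega_k\) and \(|g_k(t)|\le5(n+2)|g_k(t_k)|\) for all \(t\). Exchange \(k\) is then \((\omega_k,5(n+2))\)-balanced. By Theorem 2.5, this cannot happen \(N_n\) times in succession. The number \(S_k\) of times \(j<k\) with \(\beta_j>0\) therefore satisfies
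\[
S_k\ge\lfloor k/N_n\rfloor .
\]

If \(\beta_k>0\), apply Lemma 3.1 to (8), with \(t^*\) a maximizer of \(g_k\), \(\gamma=(n+1)/(n+2)\) and \(\Gamma=1+\beta_kW_k>6\). Since \(\gamma^{d-1}\ge\gamma^{n+1}>1/e\) and \(6/e>2\), we obtain \(\Phi(\omega_{k+1})\le\Phi(\omega_k)/2\). Consequently,
\[
\Phi(\omega_k)\le2^{-S_k}\Phi(\omega_0).
\]

By (1), the set of points \(x\) in the definition of \(H\) is compact. It contains every \(z^k\), so
\[
\omega_k\le H/\eta_k\le(2H/\eta_k)\,\omega_0 .
\]
This implies \(\mathcal K(\omega_k)\supset\frac{\eta_k}{2H}\mathcal K(\omega_0)\). Comparing volumes gives \((\eta_k/(2H))^d\le2^{-S_k}\), which proves (7).

If the algorithm does not stop, the sequence \(z^k\) is bounded, and by (7) each of its limit points is feasible with value at most \(v^*\). The remaining assertions of (a) follow.

(b) The point \((\zeta z^k+\eta_k\bar x)/(\zeta+\eta_k)\) is feasible, so its value is at least \(v^*\). Rearranging gives the last inequality. The others are contained in (7).

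(c) We have \(\eta_k=\eta_0\prod_{j<k}(1+\beta_j)^{-1}\). As \(\eta_k\) decreases geometrically, \(\beta_j\) does not tend to zero. By (a), \(z^j\) converges to the optimal solution. Along a subsequence on which \(\beta_j\) is bounded away from zero,
\[
x^j-z^{j+1}=(z^{j+1}-z^j)/\beta_j\to0 .
\]

(d) The algorithm can stop only in Step 2.2. Suppose that it does not stop and that the non-decreasing values \(c^Tx^k\) have an upper bound \(\bar v\). The proof of (7) applies with \(\bar v\) in place of \(v^*\). Then \(z^k\) has a feasible limit point, a contradiction. ∎

In particular, on a feasible problem and with a tolerance \(0<\varepsilon<\eta_0\), the algorithm stops after at most
\[
N_n\big\lceil(n+2)\log_2(2H/\varepsilon)\big\rceil
\]
exchanges. The data enter this bound only through the logarithm.

## 4. The original rule

Fix \(0<\vartheta\le1\). We call a pick *\(\vartheta\)-greedy* if
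\[
-s_{t_k}(x^k)\ge\vartheta\,\nu(x^k).
\]
The rule of [14] minimizes \(s_t(x^k)/\sqrt{\tau+(1-\tau)|a(t)v^k|^2}\), where \(v^k\) is its centerline direction. For \(\tau=1\) it is 1-greedy. For any \(0<\tau\le1\), it is \(\vartheta\)-greedy with \(\vartheta=\sqrt\tau/\max\{1,\max_t|a(t)|\}\), provided that \(v^k\) is normalized to unit length.

Let \(N(c,\varepsilon)\) be the supremum of the number of exchanges made before the first ladder point with \(\nu(x^k)\le\varepsilon\). The supremum is over all initial ladders and all sequences of \(\vartheta\)-greedy picks. For a feasible problem satisfying Assumptions 1 and 2, and for \(\delta>0\), put
\[
X(c,\delta)=\{x\mid c^Tx\le v^*,\ \nu(x)\le\delta\}.
\]
Let \(\kappa(c,\delta)\) be the least \(\kappa\ge1\) such that
\[
x,y\in X(c,\delta),\quad t\in T,\quad s_t(y)\le0\quad\Longrightarrow\quad|s_t(x)|\le\kappa\delta .
\]
This number measures how slack a constraint can be at one approximate solution when it is tight or violated at another. The product \(\delta\kappa(c,\delta)\) is non-decreasing in \(\delta\). By (1), there is a constant \(M_0\ge1\) with
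\[
|s_t(x)|\le M_0\delta\qquad\text{for }\delta\ge1,\ x\in X(c,\delta),\ t\in T. \tag{9}
\]
In particular, \(\kappa(c,\delta)\le M_0\max\{1,1/\delta\}\).

**Lemma 4.1.** *Let problem P be feasible and satisfy Assumptions 1 and 2. For \(0<\varepsilon\le1/2\), put \(K=\sup_{\delta\ge\varepsilon}\kappa(c,\delta)\). Then*
\[
N(c,\varepsilon)\le C\,K^{n(n+1)/2}\log^n(1/\varepsilon),
\]
*where \(C\) depends only on \(n\), \(\vartheta\) and \(M_0\).*

**Proof.** Take a run in which \(\delta_j:=\nu(x^j)>\varepsilon\) at every exchange \(j\). Let a set \(F\) of \(n-r\) indices persist on an interval, and take a family of non-overlapping \(F\)-rounds in it. By Lemma 2.2, it suffices to bound their number by a constant times \(K^r\log(1/\varepsilon)\).

For a round \([k,m]\), put \(\sigma_i=\min_{p\ge i}\delta_{j_p}\), so that \(\varepsilon<\sigma_1\le\dots\le\sigma_r\). If \(\sigma_1\ge1\), then (9) shows that all entry times are \((1,M_0/\vartheta)\)-balanced. Lemma 2.4 bounds the number of these rounds by a constant.

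Divide the other rounds into \(\lceil\log_2(1/\varepsilon)\rceil\) classes according to the dyadic interval containing \(\sigma_1\). By (4), constraint \(q_i\) is tight or violated at a ladder point of violation \(\sigma_i\). The definition of \(K\) therefore gives
\[
|s_{q_i}(x^j)|\le K\max\{\delta_j,\sigma_i\} \tag{10}
\]
at every exchange \(j\) of the run. From (3), (4) and (10),
\[
\vartheta\lambda_p\delta_{j_p}\le(v_m-v_k)+K\sum_{i>p}\lambda_i\max\{\delta_{j_p},\sigma_i\}.
\]
Multiply by \(\sigma_p/\delta_{j_p}\le1\) and use \(\sigma_p\le\sigma_i\) for \(i>p\). This yields
\[
\vartheta\lambda_p\sigma_p\le(v_m-v_k)+K\sum_{i>p}\lambda_i\sigma_i .
\]
By (5), it follows that
\[
K\sum_i\lambda_i\sigma_i\le(1+K/\vartheta)^r(v_m-v_k).
\]

Any other round of the same class has an entry time \(j'\) with \(\delta_{j'}\le2\sigma_1\). Using (3) and (10) again,
\[
|v_m-v_{j'}|\le2K\sum_i\lambda_i\sigma_i\le\Theta_0(v_m-v_k),\qquad\Theta_0=2(1+K/\vartheta)^r .
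\]
Thus the intervals \(J=[v_k,v_m]\) belonging to one class satisfy \(\operatorname{dist}(J,J')\le\Theta_0\min\{|J|,|J'|\}\). They then also satisfy \(\operatorname{diam}(J\cup J')\le(\Theta_0+2)\max\{|J|,|J'|\}\). Lemma 2.3 with \(\Theta=\Theta_0+1\) shows that each class has at most \(4\Theta_0+7\) members. ∎

We next keep the constraints fixed and show that \(\kappa\) is seldom large as \(c\) varies. The proof adapts the packing of Macbeath regions used in cap covering theorems ([1, 9]).

**Lemma 4.2.** *Let Assumptions 1 and 3 hold, and let \(U\) be a compact set of vectors \(c\) satisfying Assumption 2. There is a constant \(C\) such that, for all \(0<\delta\le1\) and \(\Lambda\ge1\), the set*
\[
\{c\in U\mid\kappa(c,\delta)>C\Lambda\}
\]
*has outer Lebesgue measure at most \(C/\Lambda\).*

**Proof.** The constants below are independent of \(c\in U\), \(\delta\) and \(\Lambda\). The number \(\rho\) in (1) can be chosen uniformly on \(U\), and \(v^*(c)\le c^T\bar x\). Hence all the sets \(X(c,1)\) lie in one closed ball of positive radius centered at \(\bar x\). Let \(Q\) be the set of feasible points in this ball. It is compact and convex and has non-empty interior.

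For \(x\in X(c,\delta)\), the point \(\hat x=(\zeta x+\delta\bar x)/(\zeta+\delta)\) belongs to \(Q\), and
\[
|c^T\hat x-c^Tx|\le C_1\delta,\qquad|s_t(\hat x)-s_t(x)|\le C_1\delta\quad\text{for all }t. \tag{11}
\]

Identify the affine functions on \(\mathbb R^n\) with \(\mathbb R^{n+1}\) through their gradients and constant terms. Write \(f\preceq h\) if \(f\le h\) on \(Q\), and let \([f,h]\) denote the corresponding order interval. If \(h>0\) on \(Q\), then \([0,h]\) is compact with non-empty interior, and
\[
\operatorname{vol}[\alpha h,\alpha'h]=(\alpha'-\alpha)^{n+1}\operatorname{vol}[0,h]\qquad\text{for }\alpha\le\alpha'. \tag{12}
\]

For \(c\in U\) and \(u\in[\delta,2\delta]\), put \(w_{c,u}(x)=c^Tx-v^*(c)+u\). Let \(\mathcal L\) be the family of all functions
\[
h=w_{c,u}+s_t\quad\text{such that }s_t(y)\le0\text{ for some }y\in X(c,\delta).
\]
These functions are positive and uniformly bounded on \(Q\). By (11), \(\min_Qh\le h(\hat y)\le C_2\delta\), where \(C_2=2C_1+2\).

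Consequently, every \(f\) that lies in some \([0,h]\) with \(h\in\mathcal L\) has uniformly bounded gradient and satisfies \(0\le\min_Qf\le C_2\delta\). For a given gradient, the last condition confines the constant term to an interval of length \(C_2\delta\). All these order intervals therefore lie in a set of volume at most \(C_3\delta\).

Choose a maximal subfamily \(\{h_i\}\) of \(\mathcal L\) for which the sets \([h_i/2,h_i]\) are pairwise disjoint. It is countable, and (12) gives
\[
\sum_i\operatorname{vol}[0,2h_i]\le4^{n+1}C_3\delta .
\]
For every \(h\in\mathcal L\), the set \([h/2,h]\) meets some \([h_i/2,h_i]\), so that \(h\preceq2h_i\). Define
\[
B=\bigcup_i\Big([0,2h_i]\setminus[2h_i/\Lambda,\,2h_i]\Big).
\]
Since \(1-(1-1/\Lambda)^{n+1}\le(n+1)/\Lambda\), identity (12) gives \(\operatorname{vol}B\le C_4\delta/\Lambda\).

Suppose that \(w=w_{c,u}\notin B\) for some \(u\in[\delta,2\delta]\). Let \(x,y\in X(c,\delta)\) and \(s_t(y)\le0\). For some \(i\),
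\[
0\preceq w\preceq w+s_t\preceq2h_i .
\]
As \(w\notin B\), we have \(2h_i\preceq\Lambda w\), and hence \(s_t\preceq\Lambda w\). Evaluating at \(\hat x\) and using (11) gives \(-\delta\le s_t(x)\le C_2\Lambda\delta\). Thus \(\kappa(c,\delta)\le C_2\Lambda\).

It follows that if \(\kappa(c,\delta)>C_2\Lambda\), then the section of \(B\) with gradient \(c\) contains an interval of length \(\delta\). By Fubini's theorem, the set of such \(c\) has outer measure at most \(C_4/\Lambda\). ∎

**Theorem 4.3.** *Let Assumptions 1 and 3 hold, and fix \(0<\vartheta\le1\). For Lebesgue-almost every \(c\) for which problem P has a finite optimal value, there is a constant \(C\), depending on \(c\), \(\vartheta\) and the constraints, such that*
\[
N(c,\varepsilon)\le C\log^{n(n+2)}(1/\varepsilon)\qquad\text{for }0<\varepsilon\le1/2 .
\]
*If, in addition, \(T\) is a compact semialgebraic set, such as an interval, and \(a\) and \(b\) are real analytic near \(T\), then the exponent \(n(n+2)\) can be replaced by \(n\).*

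**Proof.** Every \(c\) with finite optimal value lies in the dual cone of \(\{d\mid a(t)d\le0\text{ for all }t\}\). Assumption 2 holds exactly on the interior of this dual cone, and the boundary of a convex set has measure zero. It is therefore enough to consider \(c\) in a compact set \(U\) as in Lemma 4.2.

Apply that lemma with \(\delta=2^{-j}\) and \(\Lambda=(j+1)^2\). By the Borel–Cantelli lemma, \(\kappa(c,2^{-j})=O(j^2)\) for almost every \(c\in U\). For such \(c\), the monotonicity of \(\delta\kappa(c,\delta)\) and (9) give
\[
\sup_{\delta\ge\varepsilon}\kappa(c,\delta)=O(\log^2(1/\varepsilon)). \tag{13}
\]
Lemma 4.1 now proves the first assertion.

For the second, we use the following facts from [8]. Globally subanalytic sets are closed under first-order definitions. A positive globally subanalytic function on \((0,1]\) is asymptotic at 0 to a positive constant times a rational power of its argument. Under the additional hypothesis, these facts apply to \(\delta\mapsto\kappa(c,\delta)\). By (13) and \(\kappa\ge1\), the power must be zero. Hence \(\kappa(c,\cdot)\) is bounded, and Lemma 4.1 gives the exponent \(n\). ∎

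## 5. Examples

The first example makes Theorem 3.2 explicit for the main test problem of [14]. The second shows that the bounds of Theorem 4.3 cannot be replaced by \(O(\log(1/\varepsilon))\), even for polynomial data.

**Example 1.** Let \(f\) be any continuous function on \([0,1]\), with maximum norm \(\|f\|\), and let \(p_x(t)=\sum_{i=1}^nx_it^{i-1}\). The best one-sided \(L_1\) approximation of \(f\) is found from the following problem.

**Problem E₁.**
\[
\min\int_0^1p_x(t)\,dt\qquad\text{s.t.}\quad p_x(t)\ge f(t)\quad\text{for }t\in[0,1].
\]

Assumptions 1–3 hold, and \(v^*\le\|f\|\). If \(c^Tx\le v^*\) and \(\nu(x)\le\eta_0\), the polynomial \(q=p_x+\|f\|+\eta_0\) is non-negative and \(\int_0^1q\le2\|f\|+\eta_0\). Expansion in Legendre polynomials gives
\[
\|q\|^2\le n^2\int_0^1q^2\le n^2\|q\|\int_0^1q .
\]
Since \(\eta_0+s_t(x)\le q(t)\), we obtain \(H\le n^2(2\|f\|+\eta_0)\).

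The polynomial \(p_{z^k}+\eta_k\) is feasible. By (7), its value exceeds the optimal value by at most
\[
2n^2(2\|f\|+\eta_0)\,2^{-\lfloor k/N_n\rfloor/(n+2)} .
\]
Neither smoothness of \(f\) nor uniqueness of the solution is required.

**Example 2.** Let \(T\) be the closed unit disk in \(\mathbb R^2\), and let \(|u|<1\). The variables are \(y\in\mathbb R^2\) and \(h\in\mathbb R\).

**Problem E₂.**
\[
\min\ h-2u^Ty\qquad\text{s.t.}\quad|t|^2-2t^Ty+h\ge0\quad\text{for }t\in T.
\]

Assumptions 1–3 hold. Up to positive multiples, these objectives are all those that satisfy Assumption 2. Near the solution \((u,|u|^2)\), the feasible region is \(h\ge|y|^2\).

*For every such \(u\), there is an initial ladder from which the most violated constraint rule needs at least a positive constant times \(\log^2(1/\varepsilon)\) exchanges to reach violation \(\varepsilon\), as \(\varepsilon\to0\).*

To prove this, note that a generator is the vertex set of a triangle containing \(u\). Its multipliers are the barycentric coordinates of \(u\). If the triangle has circumcenter \(o\) and circumradius \(R\), its ladder point is \((o,|o|^2-R^2)\), where the slack is \(|t-o|^2-R^2\). As long as \(o\in T\), the pick is therefore \(o\) and the violation is \(R^2\).

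For \(j\ge2\), define
\[
\alpha_j=\frac\pi2\sum_{i\ge j}(-1)^{i-j}\,2^{-(j+(j+1)+\dots+i)} .
\]
Then
\[
2^j\alpha_j=\pi/2-\alpha_{j+1},\qquad\pi2^{-j-2}<\alpha_j<\pi2^{-j-1}.
\]
Construct points \(P_0,P_1,\dots\) so that \(\Delta_j=P_{j-2}P_{j-1}P_j\) is isosceles with apex \(P_j\) and base angles \(\alpha_{j+1}\). Place \(P_{j+1}\) on the same side of \(P_{j-1}P_j\) as \(\Delta_j\). The angles \(\alpha_j\) decrease, so \(P_{j+1}\) is interior to \(\Delta_j\). The triangles are thus nested, and \(\Delta_{j+3}\) lies in the interior of \(\Delta_j\). They have a common interior point, which we translate to \(u\).

The half-length \(w_j\) of the base of \(\Delta_j\) satisfies \(w_{j+1}=w_j/(2\cos\alpha_{j+1})\). Hence \(2^jw_j/w_2\) stays between two positive absolute constants.

For \(0\le i\le j\), let \(\Delta_{j,i}\) be the isosceles triangle with the same base as \(\Delta_j\), on the same side of it, and with apex angle \(2^{i+1}\alpha_j\). Each contains \(\Delta_j\), and \(\Delta_{j,j}=\Delta_j\). The inscribed angle theorem gives two facts.

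- For \(i<j\), the circumcenter of \(\Delta_{j,i}\) is the apex of \(\Delta_{j,i+1}\).
- The circumcenter of \(\Delta_{j,j}\) sees \(P_{j-1}P_j\) under the angle \(2\alpha_{j+1}\), from the side of \(P_{j-2}\). It is therefore the apex of \(\Delta_{j+1,0}\).

The circumradius of \(\Delta_{j,i}\) lies between \(w_j\) and \(w_j/\sin2\alpha_{j+1}\le2^{j+1}w_j\). If \(w_2\) is small enough, all vertices and circumcenters consequently lie in \(T\).

Every triangle in the sequence
\[
\Delta_{2,0},\ \Delta_{2,1},\ \Delta_{2,2},\ \Delta_{3,0},\ \dots,\ \Delta_{3,3},\ \Delta_{4,0},\ \dots
\]
contains \(u\) in its interior. Each after the first arises from its predecessor by replacing a vertex with the circumcenter. An exchange between generators with positive multipliers is the unique outcome of the ratio test. Hence this is the sequence produced from \(\Delta_{2,0}\).

The triangle \(\Delta_{j,0}\) is reached after \(j(j+1)/2-3\) exchanges. Until then the violation is at least \(w_j^2\), which is of order \(4^{-j}\). This proves the claim.

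The objective values do not converge linearly either. Project onto the base line of \(\Delta_j\), with the midpoint of the base at 0 and \(P_{j-1}\) at \(w_j\). The vertices of \(\Delta_{j,i}\) go to \(0\) and \(\pm w_j\). Those of \(\Delta_{j+3}\), which contains \(u\), go to \((\tfrac12+o(1))w_j\), \((\tfrac14+o(1))w_j\) and \((\tfrac38+o(1))w_j\). By (2), the optimality gap at \(\Delta_{j,i}\) is \(\sum_t\lambda_t|t-u|^2\), which is at least \(w_j^2/25\) for large \(j\). From the same initial ladder, the recentered algorithm converges linearly by Theorem 3.2.

## 6. Summary

For LSIP problems with a compact index set, continuous data and a non-empty bounded solution set, retaining \(n\) constraints and exchanging one per iteration is compatible with linear convergence at a rate depending only on \(n\). It suffices to climb toward a center that moves whenever the weighted slacks become unbalanced. With bounded weights and a Slater point, the original rule takes polylogarithmically many exchanges for almost every objective with finite optimal value, but it need not converge linearly.

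These are worst-case results in exact arithmetic. The constant \(N_n\) is very large, and we do not claim that it is sharp. We have not tested the practical performance of the new rule.
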